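# Root-n regression under heteroscedastic measurement error: knowing the error distribution is neither necessary nor sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear models with analytic link whose bounded covariates are measured twice with errors $\sigma(X)U$. The scale function $\sigma$, the density of $U$ and the covariate distribution are all unknown. We propose an estimator computed from two symmetric eigenvalue problems, and prove that it is root-$n$ consistent and asymptotically normal under explicit conditions. The error density must be piecewise smooth, with a break of finite order followed by an analytic last piece. The scale function must be smooth and obey a slope restriction, and the covariate density must not be too thin on its rectangular support. Laplace, two-piece normal and log-spline errors are covered, and no completeness or information condition is assumed. In the opposite direction, consider logistic or probit regression with a nonzero slope, Student errors, and a smooth scale function that is not analytic. We show that the efficient score vanishes and that no estimator is locally uniformly root-$n$ consistent. This holds for any fixed number of replicates, even if the error density and the scale function are known.

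*Keywords:* Completeness; Efficient score; Heteroscedasticity; Measurement error; Semiparametrics

*AMS subject classifications:* 62G05, 62G20, 62J12

## 1. Introduction

In dietary, laboratory and clinical data, the size of a measurement error often depends on the quantity being measured [4]. The shape of the error distribution is seldom known, and often the only information about it comes from a second measurement. It is thus important to know when two replicates permit the usual root-$n$ inference in a nonlinear regression.

Several cases are understood. Huang and Wang [10] and Schennach [15] obtained root-$n$ estimators without knowing the error distribution, but required at least one error to be independent of the true covariate. Stefanski et al. [18] allowed an arbitrary variance, provided the errors are normal. Sarkar et al. [14] left both the variance function and the error density unspecified in a Bayesian analysis, without asymptotic theory. Evdokimov and Zeleneev [5] treated nonclassical errors whose variance tends to zero. Hu and Schennach [9] approached general errors by diagonalizing an observable operator. They assumed that the measurement operators are injective, and their root-$n$ theory rests on further high-level conditions. The recent influence function approach of Guo et al. [8] also assumes conditions on the nuisance estimators.

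Li et al. [11] studied the model $W=X+\sigma(X)U$ with $\sigma$ unknown and the density of $U$ known but of arbitrary form. Extending Tsiatis and Ma [19], they constructed estimating functions from integral equations and derived asymptotic normality, assuming that these functions have a nonsingular expected derivative. Their work leaves two questions. First, can the error density be unknown? They suggested a log-spline approximation, but left even identifiability open. Second, does the nonsingularity hold, so that a root-$n$ estimator exists?

In this article, we show that knowledge of the error density is neither necessary nor sufficient for root-$n$ estimation.

Our positive result concerns generalized linear models with analytic link and any fixed number of bounded error-prone covariates. Suppose that each error density is piecewise smooth, with a break of finite order followed by an analytic last piece. Under moment conditions, smoothness and slope conditions on $\sigma$, and a weak lower bound on the covariate density, we give an asymptotically normal estimator and a consistent estimator of its covariance. The procedure estimates neither $\sigma$ nor any density, and it does not use the number, position or order of the breaks. The main step is to prove that the relevant integral equations are solvable. To our knowledge, this is the first root-$n$ result under explicit conditions for a general link and heteroscedastic errors of unknown, possibly skewed, distribution.

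Our negative result concerns binary regression with a standard link, a nonzero slope and Student errors. If $\sigma$ is smooth but not analytic, the efficient score is zero, even when the whole measurement mechanism is known.

The observable operator that we use goes back to [9], and related spectral estimators for finitely many latent classes appear in [2,17]. Instead of recovering its eigenfunctions, we apply the link function to the operator itself, in the spirit of matrix quadrature [7]. Our error analysis uses a product-of-residuals identity and a source condition of the kind familiar from inverse problems [1].

Section 2 gives the model and Section 3 the estimator. The main results are in Section 4 and the computation is described in Section 5. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Notation and model setup

### 2.1. Model specification

Let $Y$ be the response, $\mathbf X=(X_1,\dots,X_d)^\top\in[0,1]^d$ the true covariates, and $X_0=1$. We observe $n$ independent copies of $(Y,\mathbf W_1,\mathbf W_2)$. For a known link $F$, we assume

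$$
\mathrm E(Y\mid\mathbf X,\mathbf W_1,\mathbf W_2)=p(\mathbf X),\qquad F\{p(\mathbf X)\}=\sum_{j=0}^d\beta_jX_j. \tag{1}
$$

Only the mean of $Y$ is modeled. The basic assumption on the measurements is that

$$
\mathbf W_1,\mathbf W_2\ \text{are independent and identically distributed given }\mathbf X,\qquad \mathrm E(\mathbf W_1\mid\mathbf X)=\mathbf X. \tag{2}
$$

Our main interest is the special case in which each coordinate $l$ is either error-free, so that $W_{1l}=W_{2l}=X_l$, or satisfies

$$
W_{jl}=X_l+\sigma_l(X_l)U_{jl},\qquad j\in\{1,2\}. \tag{3}
$$

The $U_{jl}$ are independent of each other and of $\mathbf X$. They have unknown densities $f_l$ with mean zero and variance one, and the positive functions $\sigma_l$ are unknown.

We write $\mathbb P_n$ for the sample average, $\|\cdot\|_2$ for the norm of $L^2(P_{\mathbf X})$, and $H^s$ for Sobolev spaces. Let $\boldsymbol\Omega=\{\mathrm E(X_jX_k)\}_{j,k=0}^d$. For functions $a$ and $b$, put

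$$
[a,b]=\{a(\mathbf W_1)b(\mathbf W_2)+a(\mathbf W_2)b(\mathbf W_1)\}/2 .
$$

### 2.2. Identifiability considerations

For a known error density, identifiability was established model by model in [11]. It holds in general, as the next result shows. In particular, the negative result of Section 4.2 is not a failure of identifiability when there are at least two replicates.

**Proposition 1.** *Let $d=1$ and let (3) hold with a known error density and an unknown continuous positive $\sigma$. Let the errors be independent of $(Y,X)$. Then the distribution of $(Y,W_1,W_2)$ determines that of $(Y,X,\sigma(X))$.*

For an unknown error density we use the response as well. Call the measurement *complete* if $g\in L^2(P_{\mathbf X})$ and $\mathrm E\{g(\mathbf X)\mid\mathbf W_1\}=0$ imply $g=0$. Theorem 1 derives identifiability from completeness, and Theorem 2 proves completeness for our class of error densities.

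## 3. Methodology

### 3.1. The population problem

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^d$ with kernel

$$
\kappa(\mathbf w,\mathbf w')=\prod_{l=1}^d\left(1+w_lw_l'+e^{-|w_l-w_l'|}\right),
$$

inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. It is the tensor product of $d$ copies of $\mathrm{span}(1,w)\oplus H^1(\mathbb R)$, and it contains $e_0(\mathbf w)=1$ and $e_j(\mathbf w)=w_j$. Define the unknown operator $T:\mathcal H\to L^2(P_{\mathbf X})$ by

$$
Ta(\mathbf X)=\mathrm E\{a(\mathbf W_1)\mid\mathbf X\},
$$

so that $Te_j=X_j$. By (1) and (2), the observable operators $G$ and $B$ defined below satisfy

$$
\langle a,Gb\rangle\equiv\mathrm E[a,b]=\mathrm E(Ta\,Tb),\qquad \langle a,Bb\rangle\equiv\mathrm E(Y[a,b])=\mathrm E(p\,Ta\,Tb). \tag{4}
$$

Thus $G=T^*T$ reproduces the inner product of functions of the latent covariate. Relative to that inner product, $B$ represents multiplication by $p$. Applying $F$ to this multiplication operator gives access to

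$$
\theta_j=\mathrm E[X_jF\{p(\mathbf X)\}],\qquad j\in\{0,\dots,d\}.
$$

By (1), $\boldsymbol\theta=\boldsymbol\Omega\boldsymbol\beta$, and $\boldsymbol\Omega$ has the observable entries $\mathrm E[e_j,e_k]$.

### 3.2. The estimator

The sample version of $G$ need not be positive, so we add a ridge that dominates the sampling noise. The resulting bias exceeds $n^{-1/2}$, but its leading term is linear in the ridge and can be removed by extrapolation.

**Algorithm**

1. Define $\widehat G$ and $\widehat B$ by replacing $\mathrm E[a,b]$ and $\mathrm E(Y[a,b])$ in (4) with sample averages. Let $\widehat\Omega_{jk}=\mathbb P_n[e_j,e_k]$ and $\bar Y=\mathbb P_nY$.
2. For $\lambda>0$, put $\widehat G_\lambda=\widehat G+\lambda I$, $\widehat B_\lambda=\widehat B+\lambda\bar YI$ and $\widehat A_\lambda=\widehat G_\lambda^{-1}\widehat B_\lambda$.
3. Compute $\widehat\theta_j(\lambda)=\langle e_j,\widehat G_\lambda F(\widehat A_\lambda)e_0\rangle$, and likewise $\widehat\theta_j(2\lambda)$.
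4. Return $\widehat{\boldsymbol\beta}=\widehat{\boldsymbol\Omega}^{-1}\{2\widehat{\boldsymbol\theta}(\lambda)-\widehat{\boldsymbol\theta}(2\lambda)\}$.

Under the conditions below, with probability tending to one, $\widehat G_\lambda$ is positive definite, $\widehat{\boldsymbol\Omega}$ is invertible, and the spectrum of $\widehat A_\lambda$ lies in the domain of $F$. The same holds for $2\lambda$. Outside this event the estimator may be defined arbitrarily.

## 4. Asymptotic properties

### 4.1. Unknown error distribution

We use the following conditions. The last two are required of each error-prone coordinate, whose index we omit.

- **(C1)** $\boldsymbol\Omega$ is nonsingular and $\mathrm E\{(1+Y^2)\prod_l(1+W_{1l}^2)(1+W_{2l}^2)\}<\infty$.
- **(C2)** $F$ is real analytic with $F'>0$ on an open interval, whose image contains $\beta_0+\sum_l\beta_lx_l$ for every $\mathbf x\in[0,1]^d$.
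- **(C3)** $\lambda=cn^{-1/2}\ln n$ for a constant $c>0$.
- **(C4)** $\mathbf X$ has a density $f_{\mathbf X}$ with respect to the product $\mu$ of Lebesgue measure on $[0,1]^{d_1}$ and counting measure on a finite set. The error-prone covariates are among the first $d_1$, and $\int f_{\mathbf X}^{-\epsilon}d\mu<\infty$ for some $\epsilon>0$.
- **(C5)** There are points $u_1<\dots<u_N$, with $N\ge1$, such that:
  - (a) away from these points $f$ is infinitely differentiable, all its derivatives have finite one-sided limits at them, and $\int(1+|u|)^j|f^{(j)}(u)|du<\infty$ for every $j$;
  - (b) $f$ or one of its derivatives jumps at $u_N$;
  - (c) on $(u_N,\infty)$, $f$ agrees with a function $f_+$, possibly zero, that is real analytic on an open interval containing $[u_N,\infty)$.
- **(C6)** $\sigma\in C^\infty([0,1])$ is positive, and $1+u_i\sigma'(x)>0$ for all $i$ and all $x\in[0,1]$.

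**Remark 1.** Under (3), the moment condition in (C1) holds for bounded $Y$ and bounded $\sigma_l$. Condition (C4) requires no smoothness and allows the density to vanish polynomially at the boundary. Condition (C5) holds for symmetric and asymmetric Laplace, centered exponential, uniform, truncated normal and two-piece normal densities. It also holds for every log-spline density on a bounded interval, the form suggested in [11].

The slope restriction in (C6) says that the breaks of the density of $W$ given $X=x$ move to the right as $x$ increases. It is void if the only break is at zero. An example is a finite normal mixture contaminated by any positive amount of a centered Laplace distribution.

**Theorem 1.** *Assume (1), (2), (C1)–(C3) and completeness. Then $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ in probability, so $\boldsymbol\beta$ is identifiable in this class of models. If only one covariate is error-prone and its coefficient is nonzero, the joint distribution of $(\mathbf X,\mathbf W_1)$ is also identifiable. Under (3), this determines the error density and the scale function almost everywhere.*

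For a rate of convergence, we need each smooth function of $\mathbf X$ to have an unbiased estimator based on one replicate, with a small quantitative margin.

- **(S)** There are $\gamma\in(0,1]$ and $M,C<\infty$ such that for every $g\in C^M([0,1]^d)$ some $g^\dagger\in\mathcal H$ satisfies $Tg^\dagger=g$ and

$$
|\langle g^\dagger,v\rangle|\le C\|g\|_{C^M}\|Tv\|_2^{\gamma}\,\|v\|^{1-\gamma}\qquad\text{for all }v\in\mathcal H .
$$

The inequality makes $g^\dagger$ orthogonal to the null space of $T$. Hence $g^\dagger$ is unique, and the map $g\mapsto g^\dagger$ is linear and bounded. We extend it to complex functions by linearity.

**Theorem 2.** *Under (3) and (C4)–(C6), property (S) holds and the measurement is complete.*

To describe the limit distribution, let $\bar p=\mathrm EY$. Let $\Gamma$ be a contour around the interval $p([0,1]^d)$, symmetric about the real axis, on and inside which $F$ is holomorphic. For $\zeta\in\Gamma$, define

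$$
g_{j\zeta}(\mathbf x)=\frac{x_j\{\bar p-p(\mathbf x)\}}{\zeta-p(\mathbf x)},\qquad a_{j\zeta}=\frac{e_j-g_{j\zeta}^\dagger}{\zeta-\bar p}, \tag{5}
$$

where $x_0=1$. Then $Ta_{j\zeta}=X_j/(\zeta-p)$. Let $\boldsymbol\psi$ have the real entries

$$
\psi_j=\frac1{2\pi\mathrm i}\oint_\Gamma F(\zeta)\big\{[e_j,a_{0\zeta}]+[a_{j\zeta},e_0]+(Y-\zeta)[a_{j\zeta},a_{0\zeta}]\big\}d\zeta-\sum_{k=0}^d\beta_k[e_j,e_k]. \tag{6}
$$

Define $\widehat{\boldsymbol\psi}$ by replacing $\boldsymbol\beta$ with $\widehat{\boldsymbol\beta}$ and $a_{j\zeta}$ with $\widehat a_{j\zeta}=(\zeta-\widehat A_\lambda)^{-1}e_j$. An explicit formula is given in Section 5.

**Theorem 3.** *Assume (1), (3) and (C1)–(C6). More generally, it suffices to assume (1), (2), (C1)–(C3) and (S). Then*

$$
\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\boldsymbol\Omega^{-1}\sqrt n\,\mathbb P_n\boldsymbol\psi+o_p(1)\rightsquigarrow\mathcal N(\mathbf 0,\mathbf V),\qquad \mathbf V=\boldsymbol\Omega^{-1}\mathrm E(\boldsymbol\psi\boldsymbol\psi^\top)\boldsymbol\Omega^{-1}.
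$$

*The matrix $\widehat{\boldsymbol\Omega}^{-1}\mathbb P_n(\widehat{\boldsymbol\psi}\widehat{\boldsymbol\psi}^\top)\widehat{\boldsymbol\Omega}^{-1}$ is consistent for $\mathbf V$. If $\mathrm{var}(Y\mid\mathbf X,\mathbf W_1,\mathbf W_2)>0$ almost surely, then $\mathbf V$ is positive definite.*

**Remark 2.** The same kernel and the same $\lambda$ serve for all error densities in (C5), because $\gamma$ need not be known. For fixed $f_l$ and $\sigma_l$, the bound $\widehat{\boldsymbol\beta}-\boldsymbol\beta=O_p(n^{-1/2})$ is also uniform in the remaining parameters. It suffices that $\boldsymbol\beta$ range over a compact set on which (C2) holds, and that $\|\boldsymbol\Omega^{-1}\|$ and the integrals in (C1) and (C4) stay bounded, with $\epsilon$ fixed.

### 4.2. Known Student errors

The break required in (C5) cannot simply be dropped. Let $d=1$ and let $Y$ be binary with $F\{\Pr(Y=1\mid X)\}=\beta_0+\beta_1X$, where $F$ is the logit, probit or complementary log-log link. Suppose that we observe $\mathbf W=(W_1,\dots,W_m)$, with $W_j=X+\sigma(X)U_j$. The $U_j$ are independent Student variables with $\nu>2$ degrees of freedom, scaled to variance one and independent of $(X,Y)$. Both $\nu$ and $\sigma$ are known, so the only nuisance parameter is $f_X$.

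**Theorem 4.** *Let $m\ge1$ be fixed, $\beta_1\ne0$, and $f_X>0$ almost everywhere on $[0,1]$. Let $\sigma\in C^\infty([0,1])$ be positive and fail to be real analytic at some point of $(0,1)$.*

*(i) If $h(Y,\mathbf W)$ is integrable and $\mathrm E\{h(Y,\mathbf W)\mid X\}=0$, then $\mathrm E\{h(0,\mathbf W)\mid X\}=\mathrm E\{h(1,\mathbf W)\mid X\}=0$.*

*(ii) The efficient score for $(\beta_0,\beta_1)$ is zero.*

*(iii) For every sequence of estimators $\widetilde\beta_1$ and all $M,\epsilon>0$,*

$$
\liminf_{n\to\infty}\ \sup\ \Pr\nolimits_{\beta_1^*,f_X^*}\big(\sqrt n\,|\widetilde\beta_1-\beta_1^*|\ge M\big)\ge1/2,
$$

*where the supremum is over slopes with $|\beta_1^*-\beta_1|\le\epsilon$ and densities with $|f_X^*/f_X-1|\le\epsilon$.*

**Remark 3.** The theorem applies, for instance, to a smooth $\sigma$ that is constant at low covariate values and increasing at high values. The efficient score remains zero if $\sigma$ is unknown. Hence the information matrix that is inverted in Theorem 2 of [11] can vanish in the logistic model. If the Student errors are contaminated by an arbitrarily small fixed Laplace component, then under (C4) Theorem 3 restores the root-$n$ rate, without knowledge of $\sigma$ or of the error density.

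**Remark 4.** In the logistic case, the loss of information is due to heteroscedasticity. Let $\sigma$ be a known constant, and take $\mathbf g_1(x)=(1,x)^\top e^{-x^2}$ and $\mathbf g_0(x)=e^{\beta_0+\beta_1x}\mathbf g_1(x)$, following the weighting idea of [3]. Their Fourier transforms decay at a Gaussian rate, while the Student characteristic function is positive and decays only exponentially. Fourier inversion therefore gives bounded $\mathbf a_y$ with $\mathrm E\{\mathbf a_y(W_1)\mid X\}=\mathbf g_y(X)$. The function $Y\mathbf a_1(W_1)-(1-Y)\mathbf a_0(W_1)$ has conditional mean zero. Its covariance with the score is the nonsingular matrix $\mathrm E\{p(X)e^{-X^2}(1,X)^\top(1,X)\}$, so the information is positive definite.

## 5. Implementation

All computations take place in the span of $e_0,\dots,e_d$ and the $2n$ kernel functions centered at the observed measurements. This space is invariant under $\widehat G$ and $\widehat B$. On it, solve the symmetric generalized eigenvalue problem

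$$
\widehat B_\lambda v_k=t_k\widehat G_\lambda v_k,\qquad \langle v_k,\widehat G_\lambda v_l\rangle=\mathbf 1(k=l),
$$

and put $\alpha_{jk}=\langle e_j,\widehat G_\lambda v_k\rangle$. Then

$$
\widehat\theta_j(\lambda)=\sum_k\alpha_{jk}\alpha_{0k}F(t_k).
$$

Since $\widehat a_{j\zeta}=\sum_k\alpha_{jk}v_k/(\zeta-t_k)$, the residue theorem gives

$$
\widehat\psi_j=\sum_{k,l}\alpha_{jk}\alpha_{0l}\Big\{F(t_k)+\frac{F(t_k)-F(t_l)}{t_k-t_l}(Y-t_k)\Big\}[v_k,v_l]-\sum_k\widehat\beta_k[e_j,e_k],
$$

where the quotient is $F'(t_k)$ if $t_k=t_l$. No starting value or choice among multiple roots is needed. For the identity link, $\widehat{\boldsymbol\beta}$ reduces to the usual moment estimator based on replicates.

## 6. Discussion

Under (C1)–(C6), two replicates and the response suffice for standard inference in generalized linear models, although the scale function and the error density are both unknown. Under Student errors and a smooth nonanalytic scale function, knowing both does not suffice for binary regression.

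Our results do not classify all error distributions. In particular, exactly normal errors do not satisfy (C5). For them we prove only consistency, and only when completeness holds. The method uses identically distributed replicates and a linear predictor, so it does not cover every parametric regression considered in [11]. We do not claim that $\mathbf V$ is the efficiency bound. Finally, the results are asymptotic, and our remainder bound is smaller than $n^{-1/2}$ only by a logarithmic factor. Finite-sample behavior and the practical choice of $\lambda$ have not been studied here.

## Appendix

### A.1. Proof of Proposition 1

Fix a Borel set $E$, and let $\varrho$ be the difference of two candidates for the measure $\Pr\{Y\in E,(X,\sigma(X))\in\cdot\}$. It has compact support in $\mathbb R\times(0,\infty)$. Put $c(t,z)=\mathrm E(e^{\mathrm itU_1}|U_1-U_2|^{\mathrm iz})$. Both candidates give the same value of $\mathrm E\{\mathbf 1(Y\in E)e^{\mathrm itW_1}|W_1-W_2|^{\mathrm iz}\}$, so

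$$
\int e^{\mathrm itx}s^{\mathrm iz}c(ts,z)\,d\varrho(x,s)=0\qquad\text{for all real }t,z .
$$

Let $\varrho_k$ be the $s$-marginal of $x^k\varrho$, and suppose that $\varrho_j=0$ for all $j<k$. Expand $e^{\mathrm itx}$, divide by $t^k$ and let $t\to0$. This gives $c(0,z)\int s^{\mathrm iz}d\varrho_k=0$. The first factor is nonzero near $z=0$ and the second is entire, so $\varrho_k=0$. By induction all moments of $\varrho$ vanish, and $\varrho=0$. □

### A.2. A resolvent expansion

We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex functions and write $G_\lambda=G+\lambda I$. By (C1), $\widehat G$ and $\widehat B$ are averages of independent Hilbert–Schmidt operators with finite second moments. Chebyshev's inequality gives

$$
\|\widehat G-G\|+\|\widehat B-B\|+|\bar Y-\bar p|=O_p(n^{-1/2})=o_p(\lambda).
$$

Let $[p_-,p_+]=p([0,1]^d)$. By (4), $p_-G\le B\le p_+G$, and $\bar p\in[p_-,p_+]$. Thus, for each $\epsilon>0$, with probability tending to one,

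$$
\widehat G_\lambda\ge G_\lambda/2,\qquad(p_--\epsilon)\widehat G_\lambda\le\widehat B_\lambda\le(p_++\epsilon)\widehat G_\lambda .
$$

We work on this event, with $\epsilon$ small. The spectrum of the self-adjoint operator $\widehat G_\lambda^{-1/2}\widehat B_\lambda\widehat G_\lambda^{-1/2}$ then lies inside $\Gamma$, at a distance from $\Gamma$ that is bounded away from zero. Hence $S_\zeta=\zeta\widehat G_\lambda-\widehat B_\lambda$ satisfies, uniformly on $\Gamma$,

$$
|\langle u,S_\zeta^{-1}u'\rangle|\le C\|\widehat G_\lambda^{-1/2}u\|\,\|\widehat G_\lambda^{-1/2}u'\|\le2C\|G_\lambda^{-1/2}u\|\,\|G_\lambda^{-1/2}u'\|. \tag{A.1}
$$

By Cauchy's formula,

$$
\widehat\theta_j(\lambda)=\frac1{2\pi\mathrm i}\oint_\Gamma F(\zeta)\,m_j(\zeta)\,d\zeta,\qquad m_j(\zeta)=\langle\widehat G_\lambda e_j,S_\zeta^{-1}\widehat G_\lambda e_0\rangle .
$$

For arbitrary $a_0,\dots,a_d$ in $\mathcal H$, put $\rho_j=\widehat G_\lambda e_j-S_\zeta a_j$. Expanding $\langle\rho_j,S_\zeta^{-1}\rho_0\rangle$ and using the symmetry of $S_\zeta$ gives the exact identity

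$$
m_j(\zeta)=\mathbb P_n\ell_{j\zeta}+\lambda c_{j\zeta}+\langle\rho_j,S_\zeta^{-1}\rho_0\rangle, \tag{A.2}
$$

where

$$
\ell_{j\zeta}=[e_j,a_0]+[a_j,e_0]+(Y-\zeta)[a_j,a_0],\qquad c_{j\zeta}=\langle e_j,a_0\rangle+\langle a_j,e_0\rangle+(\bar Y-\zeta)\langle a_j,a_0\rangle .
$$

Neither of these two quantities depends on $\lambda$. With $r_j=X_j-(\zeta-p)Ta_j$, Eq. (4) yields

$$
\mathrm E\ell_{j\zeta}=\mathrm E\frac{X_j-r_jr_0}{\zeta-p},\qquad\rho_j=T^*r_j+\lambda\{e_j-(\zeta-\bar p)a_j\}+\Delta_j, \tag{A.3}
$$

where $\|\Delta_j\|\le(1+\|a_j\|)O_p(n^{-1/2})$, uniformly in $\zeta$ and $a_j$. All of this also holds with $2\lambda$ in place of $\lambda$.

### A.3. Proof of Theorem 1

The space $\mathcal H$ contains all products of univariate smooth functions with compact support. Hence $g$ is orthogonal to the range of $T$ if and only if $\mathrm E\{g(\mathbf X)\mid\mathbf W_1\}=0$. Completeness is therefore equivalent to $T$ having dense range.

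Fix $\zeta\in\Gamma$ and $\epsilon>0$, and choose the $a_j$ so that $\|r_j\|_2\le\epsilon$. Since $\|G_\lambda^{-1/2}T^*\|\le1$ and $\|G_\lambda^{-1/2}\|\le\lambda^{-1/2}$, (A.3) gives $\|G_\lambda^{-1/2}\rho_j\|\le\epsilon+o_p(1)$. By (A.1)–(A.3),

$$
|m_j(\zeta)-\mathrm E\{X_j/(\zeta-p)\}|\le C\epsilon^2+o_p(1).
$$

Thus $m_j(\zeta)$ converges in probability for each $\zeta$. By the first inequality in (A.1), $\sup_\Gamma|m_j|$ is bounded by a constant with probability tending to one. Bounded convergence shows that $\widehat\theta_j(\lambda)$ and $\widehat\theta_j(2\lambda)$ tend to $\theta_j$. Consistency follows.

The same argument applies with $e_j$ replaced by any $a\in\mathcal H$ and $F$ by any polynomial $\varphi$. It identifies $\mathrm E[a(\mathbf W_1)\varphi\{p(\mathbf X)\}]$, and hence the distribution of $(\mathbf W_1,p(\mathbf X))$. If only one covariate is error-prone and its coefficient is nonzero, (1) expresses that covariate through $p(\mathbf X)$, $\boldsymbol\beta$ and the error-free coordinates of $\mathbf W_1$. This proves the remaining claims. □

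### A.4. Proof of Theorem 2

We first treat one error-prone coordinate. Let $J=[0,1]$ and

$$
q(x,w)=\frac1{\sigma(x)}f\Big\{\frac{w-x}{\sigma(x)}\Big\},\qquad Ka(x)=\int a(w)q(x,w)\,dw,\qquad\tau_i(x)=x+u_i\sigma(x).
$$

Extend $\sigma$ smoothly to a slightly larger open interval $J'$, on which $\sigma$ and all $\tau_i'$ remain bounded away from zero. Let $r\ge1$ be the smallest integer such that $f^{(r-1)}$ has a jump.

**Lemma 1.** *The operator $K:H^s(\mathbb R)\to H^{s+r}(J)$ is bounded for $s\in\{0,1,2\}$, and it is onto for $s=1$.*

*Proof. Step 1: boundedness.* Let $a\in C_c^\infty(\mathbb R)$. Split the integral at the points $\tau_i(x)$ and differentiate. The boundary terms cancel in the first $r-1$ differentiations, and

$$
(Ka)^{(r)}=Da+Ra,\qquad Da=\sum_ic_i\cdot(a\circ\tau_i),\qquad Ra(x)=\int a(w)\,\partial_x^rq(x,w)\,dw .
$$

Here derivatives of $q$ are taken piecewise, and

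$$
c_i=(-\tau_i'/\sigma)^r\{f^{(r-1)}(u_i+)-f^{(r-1)}(u_i-)\}.
$$

Each $c_i$ is either identically zero or nowhere zero.

With $u=(w-x)/\sigma(x)$, the derivative $\partial_x^jq$ is a sum of terms $P(x,u)f^{(k)}(u)$ with $k\le j$. Each $P$ is smooth in $x$ and is a polynomial in $u$ of degree at most $k$. By (C5)(a), $(1+|u|)^kf^{(k)}(u)$ and its piecewise derivative are integrable. This function is therefore bounded, and hence square integrable. It follows that the integral operator with kernel $\partial_x^jq$ maps $L^2(\mathbb R)$ boundedly into $L^\infty(J)$, for every $j$.

Differentiating $Ra$ produces such an integral together with smooth multiples of the $a\circ\tau_i$. As the $\tau_i$ are diffeomorphisms, $D:H^s(\mathbb R)\to H^s(J)$ and $R:H^s(\mathbb R)\to H^{s+1}(J)$ are bounded. This proves the first claim.

*Step 2: the range is closed.* Let $k$ be the largest index with $c_k\ne0$. Given $g\in H^1(J)$ with $g(0)=0$, set $a=0$ on $(-\infty,\tau_k(0)]$ and

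$$
a\{\tau_k(x)\}=\Big[g(x)-\sum_{i<k}c_i(x)a\{\tau_i(x)\}\Big]\Big/c_k(x),\qquad x\in J .
$$

For $i<k$, the difference $\tau_k-\tau_i$ is bounded below by a positive constant. The formula thus defines $a\in H^1(-\infty,\tau_k(1))$ in finitely many steps. Extend $a$ to $\mathbb R$ by a bounded linear extension operator, and call the result $Qg$. Then $Q$ is bounded and $(KQg)^{(r)}=g+RQg$.

The operator $RQ$ is bounded into $H^2(J)$, so it is compact into $H^1(J)$. By Fredholm theory, the functions $g+RQg$ form a subspace of finite codimension in $H^1(J)$. Hence $K\{H^1(\mathbb R)\}$ has finite codimension in $H^{r+1}(J)$. Being the range of a bounded operator, it is closed.

*Step 3: the range is dense.* Suppose that a nonzero continuous functional $\ell$ on $H^{r+1}(J)$ annihilates the range. It defines a nonzero distribution supported in $J$. Let $x_+$ be the largest point of its support, so that $\ell$ acts on any function that is smooth near $[0,x_+]$.

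Choose $\epsilon>0$ such that $f_+$ is analytic on $(u_N-\epsilon,\infty)$ and this interval contains no other $u_i$. Choose $x_0<x_+<x_1$ in $J'$ with $\tau_N(x_1)-\tau_N(x_0)<\epsilon\inf\sigma$. Since $\tau_N$ increases,

$$
(w-x)/\sigma(x)>u_N-\epsilon\qquad\text{for }x\le x_1,\ w\ge\tau_N(x_0).
$$

On this set, define $q_+$ as $q$ with $f_+$ in place of $f$.

The function $w\mapsto\ell\{q_+(\cdot,w)\}$ is real analytic on $(\tau_N(x_0),\infty)$, because $f_+$ extends holomorphically near each compact subset of its domain. For $w>\tau_N(x_1)$ we have $q_+=q$. Since $\ell(Ka)=0$ for all test functions $a$ supported there, the analytic function vanishes there, and hence everywhere. Consequently, $\ell(K_-a)=0$ for all $a\in C_c^\infty(\tau_N(x_0),\infty)$, where

$$
K_-a(x)=\int_{\tau_N(x_0)}^{\tau_N(x)}a(w)(q-q_+)(x,w)\,dw\quad\text{for }x\in[x_0,x_1],
$$

and $K_-a(x)=0$ for $x<x_0$.

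The kernel of $K_-$ is smooth up to the curve $w=\tau_N(x)$. By (C5)(b), it vanishes along this curve to an exact finite order $j\ge0$. Let $g\in C_c^\infty(x_0,x_1)$. Differentiating $j+1$ times turns $K_-a=g$ into an equivalent Volterra equation of the second kind, with a smooth kernel and a smooth nonvanishing leading coefficient. Its solution on $[\tau_N(x_0),\tau_N(x_1)]$ is smooth and vanishes near the left endpoint. It therefore extends to an element of $C_c^\infty(\tau_N(x_0),\infty)$.

Thus $\ell(g)=0$ for every $g\in C_c^\infty(x_0,x_1)$. This contradicts the choice of $x_+$. □

Let $\mathcal H_1$ be the univariate factor of $\mathcal H$. We extend $K$ to it by $K1=1$ and $Kw=x$, and define $G_1$ by $\langle v,G_1v\rangle=\|Kv\|_{L^2(J)}^2$. For a continuous error-free coordinate, let $K$ be restriction to $J$ and let $r=0$. The conclusion of Lemma 1 is then immediate.

**Lemma 2.** *In both cases there are $\delta\in(0,1/2)$ and $C<\infty$ such that every $g\in H^{r+2}(J)$ can be written as $g=KG_1^\delta b$, with $\|b\|\le C\|g\|_{H^{r+2}}$.*

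*Proof.* We use the stability argument of Šneĭberg [16]. Let $\mathcal H_0=\mathrm{span}(1,w)\oplus L^2(\mathbb R)$, where $c_0+c_1w+a$ has squared norm $c_0^2+c_1^2+\frac12\int a^2$. Put $\Lambda=I\oplus(1-\partial^2)^{1/2}$. The norm of $\mathcal H_1$ is then $\|\Lambda v\|_{\mathcal H_0}$. By the interpolation theory of Sobolev spaces [12, Chapter 1], there is a self-adjoint operator $L\ge I$ on $H^r(J)$ such that $L$ and $L^2$ have domains $H^{r+1}(J)$ and $H^{r+2}(J)$, with equivalent norms.

Consider $K_z=L^zK\Lambda^{-z}:\mathcal H_0\to H^r(J)$. By Lemma 1 and interpolation, these operators are uniformly bounded for $0\le\mathrm{Re}\,z\le2$. They are weakly holomorphic in the interior of this strip, and hence continuous there in operator norm. By Lemma 1, $K_1$ is onto, so $K_1K_1^*$ is invertible. Therefore $K_{1+t}K_{1-t}^*$ is invertible for some $t\in(0,1)$. Set

$$
\xi=(K_{1+t}K_{1-t}^*)^{-1}L^{1+t}g,\qquad a=\Lambda^{-1-t}K_{1-t}^*\xi .
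$$

Then $Ka=g$, and $\langle a,v\rangle=\langle\xi,L^{1-t}Kv\rangle_{H^r}$ for $v\in\mathcal H_1$. We have the interpolation inequalities

$$
\|L^{1-t}\varphi\|_{H^r}\le C\|\varphi\|_{H^r}^t\|\varphi\|_{H^{r+1}}^{1-t},\qquad\|\varphi\|_{H^r}\le C\|\varphi\|_{L^2}^{1/(r+1)}\|\varphi\|_{H^{r+1}}^{r/(r+1)} .
$$

Applying them to $\varphi=Kv$ gives, with $\gamma_1=t/(r+1)$,

$$
|\langle a,v\rangle|\le C\|g\|_{H^{r+2}}\|G_1^{1/2}v\|^{\gamma_1}\|v\|^{1-\gamma_1}.
$$

Take for $v$ the spectral projection $\mathbf 1_{[0,\epsilon]}(G_1)a$. Then $\|v\|\le C\|g\|_{H^{r+2}}\epsilon^{\gamma_1/2}$ for every $\epsilon>0$. Summing over dyadic spectral intervals shows that $a=G_1^\delta b$ with the stated bound, for any $0<\delta<\gamma_1/2$. □

We now combine the coordinates. Treat the discrete covariates as one block. Restriction to its finite support is onto, since the kernel is strictly positive definite. The conclusion of Lemma 2 thus holds for this block with any $\delta>0$. Decreasing $\delta$ preserves that conclusion, so we may use a common value.

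By (3), $T$ is the tensor product of the coordinate operators, and $\|Tv\|_\infty\le C\|v\|$. The tensor product $G_\mu$ of the operators $G_1$ satisfies $\langle v,G_\mu v\rangle=\|Tv\|_{L^2(\mu)}^2$.

Extend $g\in C^M([0,1]^d)$ boundedly to a $C^M$ function of period two in each variable. Its Fourier coefficients are at most $C\|g\|_{C^M}(1+|\mathbf k|)^{-M}$. By Lemma 2, each exponential $e^{\mathrm i\pi\mathbf k^\top\mathbf x}$ equals $TG_\mu^\delta b_{\mathbf k}$, where $\|b_{\mathbf k}\|$ is bounded by a fixed polynomial in $|\mathbf k|$. For $M$ large, summing and taking real parts gives $g=Tg^\dagger$, with $g^\dagger=G_\mu^\delta b$ and $\|b\|\le C\|g\|_{C^M}$. Hence

$$
|\langle g^\dagger,v\rangle|\le C\|g\|_{C^M}\|Tv\|_{L^2(\mu)}^{2\delta}\|v\|^{1-2\delta}.
$$

Finally, let $\eta=\epsilon/(1+\epsilon)$, with $\epsilon$ from (C4). By Hölder's inequality,

$$
\int\varphi^2d\mu\le\|\varphi\|_\infty^{2-2\eta}\Big(\int\varphi^2f_{\mathbf X}\,d\mu\Big)^{\eta}\Big(\int f_{\mathbf X}^{-\epsilon}d\mu\Big)^{1-\eta}.
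$$

Taking $\varphi=Tv$ proves (S) with $\gamma=2\delta\eta$. The range of $T$ contains all smooth functions, so it is dense and the measurement is complete. □

### A.5. Proof of Theorem 3

By Theorem 2, it suffices to work under (S). In (A.2), take $a_j=a_{j\zeta}$ from (5). These elements are continuous in $\zeta$ and bounded on $\Gamma$. Now $r_j=0$, and (A.3) becomes

$$
\mathrm E\ell_{j\zeta}=\mathrm E\{X_j/(\zeta-p)\},\qquad\rho_j=\lambda g_{j\zeta}^\dagger+\Delta_j .
$$

We have $\|Tv\|_2\le\|G_\lambda^{1/2}v\|$ and $\|v\|\le\lambda^{-1/2}\|G_\lambda^{1/2}v\|$. Hence (S) implies $\|G_\lambda^{-1/2}g_{j\zeta}^\dagger\|\le C\lambda^{-(1-\gamma)/2}$. By (C3),

$$
\sup_{\zeta\in\Gamma}\|G_\lambda^{-1/2}\rho_j\|^2=O_p\{\lambda^{1+\gamma}+(n\lambda)^{-1}\}=o_p(n^{-1/2}). \tag{A.4}
$$

By (A.1), the last term of (A.2) is therefore uniformly $o_p(n^{-1/2})$, for both $\lambda$ and $2\lambda$. The middle term cancels exactly in $2\widehat{\boldsymbol\theta}(\lambda)-\widehat{\boldsymbol\theta}(2\lambda)$. Integrating over $\Gamma$ and subtracting $\widehat{\boldsymbol\Omega}\boldsymbol\beta$, we obtain

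$$
\widehat{\boldsymbol\Omega}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\mathbb P_n\boldsymbol\psi+o_p(n^{-1/2}).
$$

Cauchy's formula gives $\mathrm E\boldsymbol\psi=\boldsymbol\theta-\boldsymbol\Omega\boldsymbol\beta=\mathbf 0$. Moreover, $|\psi_j|\le C\Xi$, where

$$
\Xi=(1+|Y|)\{\kappa(\mathbf W_1,\mathbf W_1)\kappa(\mathbf W_2,\mathbf W_2)\}^{1/2}
$$

is square integrable by (C1). The central limit theorem proves the first assertion. All stochastic bounds for the rate came from Chebyshev's inequality, and the constants in (S) depend on $f_{\mathbf X}$ only through (C4). This also proves the uniformity in Remark 2.

Next, $\widehat a_{j\zeta}-a_{j\zeta}=S_\zeta^{-1}\rho_j$. By (A.1) and (A.4),

$$
\sup_{\zeta\in\Gamma}\|\widehat a_{j\zeta}-a_{j\zeta}\|^2=O_p\{\lambda^\gamma+(n\lambda^2)^{-1}\}=o_p(1).
$$

Thus $|\widehat\psi_j-\psi_j|\le o_p(1)\,\Xi$, with the same $o_p(1)$ factor for all observations. The law of large numbers gives consistency of the covariance estimator.

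Finally, let $\mathbf c\ne\mathbf 0$. By (6), $\mathbf c^\top\boldsymbol\psi$ is affine in $Y$, with a coefficient $\chi(\mathbf W_1,\mathbf W_2)$ that satisfies

$$
\mathrm E(\chi\mid\mathbf X)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{F(\zeta)}{(\zeta-p)^2}d\zeta\ \sum_jc_jX_j=F'(p)\sum_jc_jX_j .
$$

This is nonzero with positive probability. If the conditional variance of $Y$ is positive, then

$$
\mathrm{var}(\mathbf c^\top\boldsymbol\psi)\ge\mathrm E\{\chi^2\,\mathrm{var}(Y\mid\mathbf X,\mathbf W_1,\mathbf W_2)\}>0 .\qquad\square
$$

### A.6. Proof of Theorem 4

*Part (i).* Put $s(x)=\sqrt{\nu-2}\,\sigma(x)$ and $k=(\nu+1)/2$. The density of $W_j$ given $X=x$ is a constant multiple of $s(x)^\nu|w-x-\mathrm is(x)|^{-2k}$. It is comparable to $(1+|w|)^{-2k}$, uniformly in $x\in[0,1]$. Since $p$ is bounded away from zero and one on $[0,1]$, integrability of $h$ gives

$$
\int|h(y,\mathbf w)|\prod_j(1+|w_j|)^{-2k}d\mathbf w<\infty,\qquad y\in\{0,1\}.
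$$

Using principal branches, define

$$
\Phi_y(\zeta,\omega)=\int h(y,\mathbf w)\prod_{j=1}^m(w_j-\zeta)^{-k}(w_j-\omega)^{-k}\,d\mathbf w,\qquad\mathrm{Im}\,\zeta>0>\mathrm{Im}\,\omega .
$$

If $\mathrm{Im}\,\zeta\ge s_0>0$, then $1+|w|\le|w-\zeta|\{1+(1+|\zeta|)/s_0\}$, and the analogous bound holds for $\omega$. Thus $\Phi_y$ is holomorphic. For fixed $\omega$, it grows at most polynomially on the half-plane $\mathrm{Im}\,\zeta\ge s_0$.

The function

$$
\Psi(x,s)=p(x)\Phi_1(x+\mathrm is,x-\mathrm is)+\{1-p(x)\}\Phi_0(x+\mathrm is,x-\mathrm is)
$$

is real analytic on $\mathbb R\times(0,\infty)$. By assumption and continuity, it vanishes on the graph of $s(\cdot)$.

We claim that $\Psi\equiv0$. This rests on a classical fact [13, Chapter VI], whose proof we recall. Suppose that $\Psi\not\equiv0$, and fix $x_0\in(0,1)$. Divide $\Psi$ by the largest possible power of $x-x_0$. By the Weierstrass preparation theorem and Puiseux's theorem, its zeros near $(x_0,s(x_0))$ lie, on either side of $x_0$, on finitely many disjoint branches. Each branch is a convergent series in fractional powers of $|x-x_0|$. By continuity, $s(\cdot)$ follows one branch on each side. Because $s(\cdot)$ is infinitely differentiable, only integer powers occur, and both series equal its Taylor series. Thus $\sigma$ would be analytic at every $x_0$, contrary to assumption.

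Write $p=p_1/(p_0+p_1)$, where $p_0$ and $p_1$ are entire and positive on $\mathbb R$. For the logit link, take $p_0=1$ and $p_1(x)=e^{\beta_0+\beta_1x}$. For the other two links, take $p_0=1-p$ and $p_1=p$. The holomorphic function

$$
p_1\{(\zeta+\omega)/2\}\Phi_1(\zeta,\omega)+p_0\{(\zeta+\omega)/2\}\Phi_0(\zeta,\omega)
$$

vanishes whenever $\omega=\bar\zeta$, and therefore vanishes identically.

Fix $\omega=x_0-\mathrm is_0$, with $x_0\in\mathbb R$ and $s_0>0$. For a large integer $j$, the functions $\varphi_y(\zeta)=\Phi_y(\zeta,\omega)(\zeta+\mathrm i)^{-j}$ are bounded and holomorphic on $\mathrm{Im}\,\zeta\ge s_0$. If one of them is not identically zero, then neither is, and for almost all real $x$,

$$
\ln|\varphi_0(x+\mathrm is_0)|-\ln|\varphi_1(x+\mathrm is_0)|=\mathrm{logit}\,p\{(x+x_0)/2\}.
$$

For a nonzero bounded holomorphic function on a half-plane, the logarithm of its boundary modulus is absolutely integrable against $(1+x^2)^{-1}dx$ [6, Chapter II]. The left-hand side is thus integrable against this weight. For each of the three links, $\beta_1\ne0$ implies that the absolute value of the right-hand side is at least $c|x|$ for some $c>0$ and all large $|x|$. This is a contradiction. Hence $\Phi_0\equiv\Phi_1\equiv0$, which proves (i).

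*Part (ii).* Let $O=(Y,\mathbf W)$. The nuisance tangent space is the closure of the functions $\mathrm E\{b(X)\mid O\}$, with $b$ bounded and of mean zero. Let $S$ be the score for one of the two coefficients, $\dot p$ the corresponding derivative of $p$, and $h$ the residual from projecting $S$ on this space. Then $h$ has mean zero and is orthogonal to every such $b(X)$, so $\mathrm E(h\mid X)=0$. By (i),

$$
\mathrm Eh^2=\mathrm E(hS)=\mathrm E\big[\dot p(X)\,\mathrm E\{h(1,\mathbf W)-h(0,\mathbf W)\mid X\}\big]=0 .
$$

*Part (iii).* Let $S$ be the score for $\beta_1$. Given $\delta>0$, part (ii) provides a bounded mean-zero $b$ with $\mathrm E[S-\mathrm E\{b(X)\mid O\}]^2<\delta^2$. Let $P_t$ be the distribution of $O$ with slope $\beta_1+t$ and covariate density $(1-tb)f_X$. The likelihood ratio of the complete data has a uniformly bounded second derivative in $t$ near zero. Taking its conditional expectation gives

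$$
dP_t/dP_0=1+t[S-\mathrm E\{b(X)\mid O\}]+R_t,\qquad|R_t|\le Ct^2 .
$$

Take $t=2M/\sqrt n$. For large $n$, $P_t$ belongs to the set over which the supremum is taken. The chi-squared divergence between the product measures has limit superior at most $e^{4M^2\delta^2}-1$.

Any estimator is at distance at least $M/\sqrt n$ from one of the two slopes. The two corresponding error probabilities thus sum to at least one minus the total variation distance, which is asymptotically at least $1-(e^{4M^2\delta^2}-1)^{1/2}$. Letting $\delta\to0$ proves (iii). □
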